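# HYPERBOLIC PAIRS AND A LOWER BOUND FOR NONLINEAR SYMMETRIC INDEFINITE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X=\mathbb R^n$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Denote by $\mathcal N(\kappa)$ the class of $C^\infty$ functions $f$ on $X$ whose Hessian has, at every point, all its eigenvalues in $[-\kappa,-1]\cup[1,\kappa]$. We ask how many evaluations are needed to solve

$$\nabla f(x)=0. \tag{1}$$

By Hadamard's theorem [2], a $C^1$ map of $X$ into itself whose derivative has a uniformly bounded inverse is a diffeomorphism. Thus (1) has exactly one solution $x^*$, and

$$|x-x^*|\le|\nabla f(x)|\le\kappa|x-x^*|. \tag{2}$$

If $f$ is quadratic, (1) is a symmetric linear system. Luenberger [1] extended the method of conjugate gradients to the indefinite case by means of hyperbolic pairs, although the usual minimization principle is lost. The minimum residual method [3] reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, and in high dimension this order is optimal [4], [5].

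In the familiar cases nonlinearity costs nothing extra. For strongly convex $f$, Nesterov's method [6] retains the order $\sqrt\kappa$ of conjugate gradients. If $f$ is strongly convex in one given group of variables and strongly concave in the others, the extragradient method attains the order $\kappa$ [7], and quadratics are again the worst case [8].

In the search for saddle points of an energy, however, no such grouping is given. Levitt and Ortner [9] proposed functions whose Hessian is everywhere nonsingular of index one as the counterpart there of convex functions. Su, Zhang and Zhao [10] have developed a first-order theory under uniform nondegeneracy alone, based on a merit function that satisfies the Polyak–Łojasiewicz inequality. Descent on a function of this kind takes $O(\kappa^2\log(1/\varepsilon))$ steps (see § 4). The question is whether the order $\kappa$ of the linear theory can be recovered. The lower bound of [11] for general Polyak–Łojasiewicz functions does not decide it, since merit functions are special. As far as we know, the best lower bound for $\mathcal N(\kappa)$ has been the one supplied by quadratics.

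We show that the order $\kappa$ cannot be recovered. For $\kappa\ge10^4$ and in sufficiently high dimension, the point $x$ returned after $N$ evaluations satisfies in the worst case

$$|x-x^*|\ \ge\ \tfrac13\exp\!\big(-CN\kappa^{-3/2}\big)\,|x^*|,\qquad C=4\cdot10^6, \tag{3}$$

with $x^*\ne0$. Relative error $\varepsilon$ therefore requires at least $C^{-1}\kappa^{3/2}\log(1/(3\varepsilon))$ evaluations.

Theorem 1 proves (3) for deterministic methods that use values and gradients. It holds even if $f$ is strongly convex along one fixed subspace and strongly concave along a complementary one, provided that these subspaces are not disclosed and need not be orthogonal. Theorem 2 proves (3) on $\mathcal N(\kappa)$, with high probability, for randomized methods that may use derivatives of all orders. Neither theorem assumes a bound on third derivatives. We do not determine the exact exponent, which lies between $3/2$ and $2$.

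Several of our devices are known. Functions that disclose their variables one at a time are used in [4], [6], [12], and random rotations of them in [12], [13]. Our outer chain is a bilinear one like that of [8], and auxiliary chains were inserted between the links of a main chain in [14]. The slow rotation in Lemma 5 is in the spirit of John [15]. The new element is the coupling (6). It makes a method traverse a long sequence of hyperbolic pairs at every link of the outer chain, without changing the order of the condition number.

**2. The test function.** Fix $\kappa\ge10^4$ and $N\ge1$, and put

$$m=\lfloor\sqrt\kappa/100\rfloor,\qquad \delta=m^{-2},\qquad s=\lceil N/(2m+2)\rceil,\qquad p=s+2m^2 .$$

Then $10^4m^2\le\kappa$ and $2m^3\ge\kappa^{3/2}/C$. Let $\rho\in(0,1)$ solve $1/\rho-\rho=\delta$, and let $q=\rho^2=1-\delta\rho$.

The variables are arranged in $p$ *cells*. Cell $j$ consists of $u_j=(a_j,b_j)\in\mathbb R^2$ and of vectors $\lambda_{j,i},w_{j,i}\in\mathbb R^2$, $1\le i\le 2m$. There is one further scalar $b_{p+1}$. These are orthonormal coordinates in a space $Y$ of dimension $d=p(8m+2)+1$. We use the abbreviations

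$$w_{j,0}=m^{-1/2}u_j,\qquad \theta_j=(\alpha_j,\beta_j)=u_j-m^{-1/2}\sum_{i=m+1}^{2m}w_{j,i}.$$

Define two quadratic functions,

$$Q=-b_1+\sum_{j=1}^p\Big[a_j(b_j-b_{j+1})+\frac\delta2(b_j^2-a_j^2)\Big]+\frac{b_{p+1}^2}{2\rho}, \tag{4}$$

$$R=\sum_{j=1}^p\sum_{i=1}^{2m}(\lambda_{j,i},\,w_{j,i}-w_{j,i-1}). \tag{5}$$

With $t_+=\max(t,0)$, define the function $G(a,b,b',\alpha,\beta)$ by

$$\begin{aligned}2G={}&(b'-qb+q\beta+\alpha)^2-\alpha^2-q\beta^2\\&+q\big[(2\beta-\alpha-b)_+^2-(2\alpha-\beta-a)_+^2+2(\alpha-\beta)_+^2-(\beta-\alpha)_+^2\big].\end{aligned} \tag{6}$$

The test function is

$$\Psi=150m^2\Big[Q+R+\sum_{j=1}^pG(a_j,b_j,b_{j+1},\alpha_j,\beta_j)\Big]. \tag{7}$$

It is continuously differentiable, and it is quadratic on each of the regions cut out by finitely many hyperplanes.

The stationary point of $Q$ decays over about $m^2$ cells. The form $R$ attaches to each cell two paths along which $u_j$ is copied. Apart from weights and signs, each path has a matrix like the example in [1, § 4], and its form is a sum of hyperbolic pairs. The vector $\theta_j$ is the error of the copy. Until the copy reaches the second half of the paths, $G$ cancels the link to the next cell. When the copy is exact, $G$ leaves the stationary point of $Q$ undisturbed.

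We divide the variables of cell $j$ into $2m+2$ *groups*, in the order

$$u_j;\quad\lambda_{j,1};\quad w_{j,1};\quad\cdots;\quad\lambda_{j,m};\quad w_{j,m};\quad\text{the rest of the cell}.$$

The cells are taken in succession, and $b_{p+1}$ is the last group. Let $V_k$ be the coordinate subspace of the first $k$ groups, with $V_0=\{0\}$, and let $P_k$ be the orthogonal projection onto $V_k$.

**3. Proof of the lower bound.** We begin with the two properties for which $G$ was designed.

LEMMA 1. *At every point $(a,b,0,a,b)$ we have $G_{b'}=a$ and $G_\alpha=G_\beta=0$. At every point $(a,b,qb,0,0)$ with $a,b>0$ we have $\nabla G=0$.*

*Proof.* At a point of the first kind put $e=(a-b)_+$ and $e'=(b-a)_+$. The first parenthesis in (6) equals $a$. Hence $G_{b'}=a$, and

$$G_\alpha=a-a+q(-e'-2e+2e+e')=0,$$

$$G_\beta=qa-qb+q(2e'+e-2e-e')=q(a-b-e+e')=0 .$$

At a point of the second kind every quantity that is squared in (6) vanishes. ∎

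LEMMA 2. *If $0\le k\le N$ and $y\in V_k$, then $\nabla\Psi(y)\in V_{k+1}$.*

*Proof.* For $k=0$ only the term $-b_1$ contributes. Otherwise let group $k$ lie in cell $j$. The summands of (4), (5), (7) with cell index greater than $j$, and the last term of (4), are homogeneous of degree two in variables that vanish at $y$. They contribute nothing to the gradient. The other terms involve only the first $j$ cells and $b_{j+1}$. This settles the case in which group $k$ is the last of its cell.

In the remaining case $w_{j,i}=0$ for $i>m$. Thus $\theta_j=u_j$, and also $b_{j+1}=0$. By Lemma 1 the $j$th term $G$ has zero derivative with respect to every $w_{j,i}$. Its derivative with respect to $b_{j+1}$ is $a_j$, which cancels the derivative $-a_j$ of $Q$. Finally, $R$ couples only neighbors in the sequence $u_j,\lambda_{j,1},w_{j,1},\lambda_{j,2},\dots$, so its gradient reaches at most one group further. ∎

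LEMMA 3. *There is a direct decomposition $Y=M_+\oplus M_-$ such that the Hessian $H$ of every quadratic piece of $\Psi$ satisfies*

$$\|H\|\le0.93\kappa,\qquad \pm(v,Hv)\ge1.02|v|^2\quad\text{for }v\in M_\pm. \tag{8}$$

*Proof.* In this proof $a,b,\lambda,w,\theta$ denote the components of a direction $v$, and double primes denote second derivatives along $v$. The value of $G''$ is obtained from the right side of (6) by replacing each $(\cdot)_+^2$ with either the ordinary square or zero. By the Schwarz inequality,

$$|G''|\le14\,(a_j^2+b_j^2+b_{j+1}^2+|\theta_j|^2)$$

for the $j$th term. Since $|\theta_j|^2\le2|u_j|^2+2\sum_{i\ge1}|w_{j,i}|^2$, these bounds add up to at most $56|v|^2$. Also $|Q''|\le4|v|^2$ and $|R''|\le2|v|^2$. Hence $\|H\|\le 62\cdot150m^2\le0.93\kappa$.

For $1\le i\le 2m$ put

$$\tau_{j,i}=w_{j,i}-w_{j,0},\qquad\sigma_{j,i}=\lambda_{j,i}-\lambda_{j,i+1},$$

where $\lambda_{j,2m+1}=0$. Then $(a,b,\sigma,\tau)$ is a linear coordinate system on $Y$, and summation by parts gives $R=(\sigma,\tau)$. Moreover $\theta_j=-m^{-1/2}\sum_{i>m}\tau_{j,i}$ and $\lambda_{j,i}=\sum_{l\ge i}\sigma_{j,l}$. It follows that

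$$|\theta|\le|\tau|,\qquad|\lambda|\le2m|\sigma|,\qquad|w|^2\le2|\tau|^2+4(|a|^2+|b|^2). \tag{9}$$

Define the complementary subspaces

$$M_+=\{a=0,\ \sigma=6\tau\},\qquad M_-=\{b=0,\ \sigma=-6\tau\}.$$

On $M_+$ the negative terms of (6) involve only $\alpha,\beta$, and $G''\ge-(1+5+2)|\theta_j|^2$. Therefore

$$Q''+R''+\sum G''\ \ge\ \delta|b|^2+12|\tau|^2-8|\tau|^2 .$$

On $M_-$ the positive terms of (6) involve only $\alpha,\beta$, and $G''\le(2+5+4)|\theta_j|^2$. Therefore

$$Q''+R''+\sum G''\ \le\ -\delta|a|^2-12|\tau|^2+11|\tau|^2 .$$

On either subspace (9) gives

$$|v|^2\le5(|a|^2+|b|^2)+(2+144m^2)|\tau|^2\le146m^2\big(\delta|a|^2+\delta|b|^2+|\tau|^2\big).$$

Since $150/146>1.02$, this proves (8). ∎

The symmetric matrices satisfying (8) form a convex set. By the Courant–Fischer theorem their eigenvalues have modulus at least $1.02$.

LEMMA 4. *The function $\Psi$ has a stationary point $y^*\ne0$ with*

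$$|y^*-P_Ny^*|\ge0.34\exp\!\big(-CN\kappa^{-3/2}\big)|y^*|.$$

*Proof.* Take

$$a_j=\rho^{2j},\qquad b_j=\rho^{2j-1},\qquad w_{j,i}=w_{j,0},\qquad\lambda_{j,i}=0 .$$

Then $\nabla R=0$, $\theta_j=0$ and $b_{j+1}=qb_j$, so the terms $G$ have zero gradient by Lemma 1. With $a_0=1$, the equations $\nabla Q=0$ read

$$a_j-a_{j-1}+\delta b_j=0,\qquad b_j-b_{j+1}-\delta a_j=0,\qquad b_{p+1}=\rho a_p .$$

They hold because $1-\rho^2=\delta\rho$.

Cell $j$ of $y^*$ is $q^{j-1}$ times cell 1, and $V_N$ lies within the first $s$ cells. Summing the geometric series gives

$$|y^*-P_Ny^*|^2\ge(q^{2s}-q^{2p})|y^*|^2=q^{2s}(1-q^{4m^2})|y^*|^2 .$$

Since $\rho>0.6$, we have $q\le e^{-0.6\delta}$ and hence $q^{4m^2}<0.1$. Since $\delta=2\sinh\log(1/\rho)$, we have $q\ge e^{-\delta}$ and hence $q^s\ge\exp(-1-N/(2m^3))$. The lemma follows, because $\sqrt{0.9}/e>0.34$. ∎

A *method with $N$ evaluations* chooses points $x_1,\dots,x_N$ in succession, each on the basis of the answers received at the earlier ones, and then returns a point $x_{N+1}$. It may know $\kappa$, $n$ and $N$, and its other computations are unrestricted.

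THEOREM 1. *Let $\kappa\ge10^4$, $N\ge1$ and $n\ge5N+\kappa^{3/2}$. For every deterministic method with $N$ evaluations of $f$ and $\nabla f$ there is an $f\in\mathcal N(\kappa)$, with $x^*\neq0$, for which the returned point satisfies (3). Moreover, there is a direct decomposition $X=X_+\oplus X_-$, not necessarily orthogonal, such that*

$$\pm(v,\nabla^2f(x)v)\ge|v|^2\qquad\text{for all }x\in X,\ v\in X_\pm. \tag{10}$$

*Proof.* Put $\Omega(y)=\Psi(y)-|y|^2$. Lemma 2 holds for $\Omega$ as well. For a linear isometry $U:Y\to X$ let

$$f_0(x)=|x|^2+\Omega(U^Tx).$$

We choose the columns of $U$ while the method runs. When $x_k$ is announced, $k\le N$, choose the columns for group $k$ orthogonal to the earlier columns and to $x_1,\dots,x_k$. When $x_{N+1}$ is returned, choose all remaining columns in the same way. There is room for this, since $d+N+1\le5N+32m^3\le n$.

With these choices $y_k=U^Tx_k$ lies in $V_{k-1}$ and is determined by columns already chosen. By Lemma 2,

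$$f_0(x_k)=|x_k|^2+\Omega(y_k),\qquad\nabla f_0(x_k)=2x_k+U\nabla\Omega(y_k)$$

involve only the columns of the first $k$ groups. The answers can therefore be given at once, and they agree with the final $f_0$. The point $\bar x=Uy^*$ is stationary for $f_0$, and since $U^Tx_{N+1}\in V_N$,

$$|x_{N+1}-\bar x|\ge|y^*-P_Ny^*|. \tag{11}$$

Almost everywhere $\nabla^2f_0=UHU^T+2(I-UU^T)$ with $H$ as in Lemma 3. This matrix satisfies (8) for the subspaces $X_+=UM_+\oplus(UY)^\perp$ and $X_-=UM_-$.

It remains to make the function smooth. Let $f_\eta$ be the convolution of $f_0$ with a smooth probability density supported in the ball of radius $\eta$. By convexity its Hessians still satisfy (8). For each distinct point $z$ among $x_1,\dots,x_N$ fix a smooth function $\psi_z$ equal to 1 near $z$, the supports being compact and disjoint. Let $\ell_z$ be the first-order Taylor polynomial of $f_0-f_\eta$ at $z$, and put

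$$f=f_\eta+\sum_z\psi_z\ell_z .$$

Then $f$ and $f_0$ give the same answers to the method. The sum tends to zero in the $C^2$ norm as $\eta\to0$. Hence for small $\eta$ the function $f$ satisfies (10) and belongs to $\mathcal N(\kappa)$. By (2), $|x^*-\bar x|\le|\nabla f(\bar x)|\to0$. Since $0.34>1/3$, Lemma 4 and (11) give (3) for small $\eta$. ∎

A random point is only nearly orthogonal to the undisclosed directions. For randomized methods we therefore need a function that does not depend on those directions at all near such a point.

LEMMA 5. *There is a $\gamma>0$, depending only on $\kappa$ and $N$, with the following property. For every $n\ge(N+1)d$ there are mutually orthogonal subspaces $B_1,\dots,B_{N+1}$ of $X$, each of dimension at most $d$, a function $f\in\mathcal N(\kappa)$ with $x^*\ne0$, and smooth functions $F_1,\dots,F_N$ such that, if $\Pi_k$ is the orthogonal projection onto $B_k+\dots+B_{N+1}$,*

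(i) *$F_k$ is invariant under the orthogonal maps that fix $B_1+\dots+B_k$ pointwise;*

(ii) *$f=F_k$ in a neighborhood of every $x$ with $|\Pi_kx|\le\gamma|x|/4$;*

(iii) *every $x$ with $|\Pi_{N+1}x|\le\gamma|x|/4$ satisfies (3).*

*Proof.* Let $\eta>0$ be small and put $\gamma=e^{-N/\eta}$. The constants implied by $O(\cdot)$ will depend on $\kappa$ and $N$, but not on $\eta$, $n$ or $x$.

Write $T_k$ for the orthogonal complement of $V_k$ in $Y$. Choose mutually orthogonal subspaces $B_k$ and linear isometries $S_k$ of $T_{k-1}$ onto $B_k$. Define isometries $U(k):Y\to X$ by

$$U(k)=\sum_{i<k}S_i(P_i-P_{i-1})+S_k(I-P_{k-1}),\qquad 1\le k\le N+1 .$$

The maps $U(k)$ and $U(k+1)$ agree on $V_k$. For $k\le t\le k+1$ let $U(t)$ agree with them on $V_k$, and let

$$U(t)=\cos\big(\tfrac\pi2(t-k)\big)S_k+\sin\big(\tfrac\pi2(t-k)\big)S_{k+1}\qquad\text{on }T_k .$$

Each $U(t)$ is an isometry, and $U(t)Y\subset B_1+\dots+B_k$ whenever $t\le k$.

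We now let $t$ depend on $x$. Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $z_i$ be the projection of $x/\langle x\rangle$ onto $B_i$. Define

$$r_k=\sum_{i=k}^{N+1}|z_i|^2\,\chi\big(|z_i|^2\gamma^{-2}-1\big),\qquad \xi_k=\eta\log r_k+2(N+1-k), \tag{12}$$

$$t(x)=1+\sum_{k=1}^N\chi(\xi_k),\qquad y(x)=U(t(x))^Tx,\qquad g(x)=|x|^2+\Omega(y(x)),$$

with $\chi(-\infty)=0$. Since $\xi_k\ge\xi_{k+1}+2$, each point has a neighborhood in which $t=k+\chi(\xi_k)$ for a single $k$. In particular $y$ is smooth.

We claim that almost everywhere

$$\nabla^2g=UHU^T+2(I-UU^T)+O(\eta), \tag{13}$$

where $U=U(t(x))$ and $H$ satisfies (8). Unless $0<\xi_k<1$ for some $k$, all derivatives of $t$ vanish at $x$, so that $Dy=U^T$ and $D^2y=0$.

Suppose then that $0<\xi_k<1$, and put $h=|\Pi_kx|$. We have $r_k>\gamma^2$, and each summand of $r_k$ differs from $|z_i|^2$ by at most $2\gamma^2$. Hence

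$$r_k\le h^2\langle x\rangle^{-2}\le(2N+3)r_k,\qquad h\ge\gamma .$$

Differentiation of (12) gives $\nabla r_k=O(h\langle x\rangle^{-2})$ and $\nabla^2r_k=O(\langle x\rangle^{-2})$. Consequently

$$\nabla t=O(\eta/h),\qquad\nabla^2t=O(\eta/h^2). \tag{14}$$

The derivatives of $U(t)$ with respect to $t$ vanish on $V_k$ and have range in $B_k+B_{k+1}$. Their transposes therefore map into $T_k$, and take $x$ to vectors of length $O(h)$. By (14),

$$Dy=U^T+O(\eta),\qquad D^2y=O(\eta/h),$$

and $D^2y$ has its values in $T_k$. Since $U(t)T_{k-1}\subset B_k+B_{k+1}$, we also have $|y-P_{k-1}y|\le h$. By Lemma 2, $\nabla\Omega(P_{k-1}y)\in V_k$. As $\nabla\Omega$ is Lipschitz, the component of $\nabla\Omega(y)$ in $T_k$ is $O(h)$. Thus $(\nabla\Omega(y),D^2y)=O(\eta)$.

For small $\eta$ the map $y$ is a submersion, so only a null set is mapped into the hyperplanes on which $\Psi$ lacks a Hessian. The chain rule now gives (13).

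Let $f$ be the convolution of $g$ with a smooth radial probability density supported in the ball of radius $\gamma/8$. The gradient of $g$ is locally Lipschitz, so $\nabla^2f$ is an average of the matrices (13). By (14) and $h\ge\gamma$, the matrix $U(t(x))$ varies by only $O(\eta)$ over such a ball. Since (8) defines a convex set, $\nabla^2f$ has the form (13) everywhere. Hence $f\in\mathcal N(\kappa)$ for small $\eta$.

Define $g_k$ in the same way as $g$, but omit the terms with $i\ge k$ from all the sums in (12). Then $t\le k$, and $g_k$ depends only on $|x|$ and on the projection of $x$ onto $B_1+\dots+B_k$. Let $F_k$ be the convolution of $g_k$ with the same density. This gives (i).

We have $g_k(x')=g(x')$ whenever $|\Pi_kx'|\le\gamma\langle x'\rangle$. If $|\Pi_kx|\le\gamma|x|/4$, this condition holds for all $x'$ within distance $\gamma/4$ of $x$. This gives (ii).

Finally let $\bar x=U(N+1)y^*$. The number $|\Pi_{N+1}\bar x|=|y^*-P_Ny^*|$ is positive and independent of $\eta$ and $n$. Hence for small $\eta$ we have $t=N+1$ on the ball of radius $\gamma$ about $\bar x$. It follows that $\nabla g(\bar x)=0$, and by (2),

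$$|x^*-\bar x|\le|\nabla f(\bar x)|\le\kappa\gamma .$$

For $x$ as in (iii),

$$|y^*-P_Ny^*|\le|x-\bar x|+\gamma|x|\le(1+\gamma)|x-\bar x|+\gamma|y^*| .$$

Lemma 4 now gives (iii) when $\eta$ is small enough. ∎

Call an evaluation *local* if its answer depends only on the restriction of $f$ to arbitrarily small neighborhoods of the chosen point. The answer may contain the derivatives of all orders. All decision rules are assumed measurable.

THEOREM 2. *Let $\kappa\ge10^4$ and $N\ge1$. For every sufficiently large $n$ there is a probability distribution on $\mathcal N(\kappa)$, with $x^*\ne0$, under which every randomized method with $N$ local evaluations returns a point satisfying (3) with probability at least $0.99$.*

*Proof.* Take $f$ from Lemma 5 and present the function $f(W^Tx)$, where $W$ is a uniformly distributed orthogonal matrix. By conditioning on the random choices of the method, we may assume that it is deterministic. We extend its rules arbitrarily to all sequences of answers.

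Consider a fictitious run in which the $k$th answer is computed from $F_k(W^Tx)$. By (i), its point $x_k$ depends only on the restriction of $W$ to $B_1+\dots+B_{k-1}$. Given this restriction, $W(B_k+\dots+B_{N+1})$ is a uniformly distributed subspace of dimension at most $d'=(N+1)d$ in a space of dimension at least $n-d'$. The conditional expectation of $|\Pi_kW^Tx_k|^2$ is therefore at most $d'|x_k|^2/(n-d')$. By Markov's inequality,

$$|\Pi_kW^Tx_k|\le\gamma|x_k|/4\qquad(1\le k\le N+1) \tag{15}$$

holds except with probability at most $16(N+1)d'\gamma^{-2}/(n-d')$. This is less than $0.01$ for large $n$.

When (15) holds, induction on $k$ with (ii) shows that the actual run coincides with the fictitious one. Then (iii) applies to the returned point. ∎

**4. Computational consequences.** By (2), the relative residual $|\nabla f(x)|/|\nabla f(0)|$ is at least $1/\kappa$ times the relative error. The theorems therefore hold for the residual with $1/(3\kappa)$ in place of $1/3$. In particular, no nonlinear version of conjugate gradients or of the minimum residual method can keep its linear rate on $\mathcal N(\kappa)$ uniformly in the dimension.

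If the subspaces in (10) are disclosed, the function $f(v_++v_-)$ on $X_+\times X_-$ is strongly convex–concave with constant 1 and has a $2\kappa$-Lipschitz gradient. For any Hessian $H$ of $f$,

$$|v_+|^2+|v_-|^2\le(v_+-v_-,H(v_++v_-)),$$

so the norm of $X_+\times X_-$ is equivalent to that of $X$ within a factor $O(\kappa)$. The extragradient method [7] then reaches relative error $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ evaluations. Thus, for high accuracy, a deterministic first-order method that does not know the subspaces pays an additional factor of order at least $\sqrt\kappa$.

In the linear case, squaring the matrix restores a convex problem with condition number $\kappa^2$. This remedy has no nonlinear counterpart. Suppose that each $f\in\mathcal N(\kappa)$ were assigned a smooth strongly convex function on $X$ with minimizer $x^*$ and known curvature bounds of ratio $K=K(\kappa)$. Suppose also that its gradient could be computed deterministically from a bounded number of evaluations of $f$ and $\nabla f$, the bound being independent of $n$ and $\kappa$. Nesterov's method [6] would converge at the rate $\exp(-cN/\sqrt K)$, so Theorem 1 forces $K$ to be at least of order $\kappa^3$.

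In the other direction, consider a merit function of the type used in [10],

$$M(x)=\max_v\big[f(x+v)-f(x)-\kappa|v|^2\big].$$

It lies between $|\nabla f(x)|^2/(6\kappa)$ and $|\nabla f(x)|^2/(2\kappa)$, and its gradient is $3\kappa$-Lipschitz. If $v$ is the maximizer, then

$$|\nabla M(x)|=|\nabla f(x+v)-\nabla f(x)|\ge|v|\ge|\nabla f(x)|/(3\kappa).$$

A steepest descent step therefore multiplies $M$ by at most $1-1/(27\kappa^2)$, at the cost of one well-conditioned maximization.

Whether the true exponent is $3/2$, $2$ or something in between remains open. Our examples also have very large third derivatives, and those of Theorem 2 have very large dimension. It would be useful to know how the bound changes when these quantities are restricted.
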